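# Minimax Rates for Measuring Changes in Conditional Dependence with Kernels and Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavioli-Akilagun, Wood and Quinzan (2026) measure a change in the dependence of $Y$ on $X$ given $Z$ by the integrated squared distance $Q$ between kernel mean embeddings of two conditional copulas. Their error bound for estimating $Q$ is never smaller than $n^{-2/5}$. We determine how accurately $Q$ can be estimated. Let the conditional marginals be $\beta$-Hölder, the embedded copulas $\gamma$-Hölder with $\gamma\le\beta$, and the intrinsic dimension of $Z$ be $d_0$. For every twice continuously differentiable characteristic kernel, the minimax rate is exactly $n^{-1/2}+(n\log n)^{-\gamma/d_0}$. Rougher kernels can add a third term, whose exact order we find. For smooth kernels and $\beta<\gamma\le d_0/2$, the minimax exponent is the harmonic mean of $\beta$ and $\gamma$ divided by $d_0$. Without regularity of the copulas, no rate is possible.

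## 1 Introduction

After a change of regime, one often needs to know whether two variables interact differently or whether only their individual distributions have moved. Conditional copulas separate these possibilities while accounting for confounders. Gavioli-Akilagun, Wood and Quinzan (2026), henceforth GWQ, turn this observation into a kernel discrepancy $Q$. Their Theorem 3.8 states that a $k_n$-nearest neighbour estimator of $Q$ has error of order

$$\frac{k_n}{\sqrt n}+\frac1{k_n^4}+\Big(\frac{k_n}n\Big)^{\beta/d_0}+\frac{(\log n)^{\beta/\alpha}}{n^2}.\tag{1}$$

With the best $k_n$, this is $n^{-\min\{2/5,\,4\beta/(\beta+4d_0)\}}$.

Their assumptions do not restrict how the copulas vary with the confounder. We show that some restriction is indispensable, so (1) cannot hold as stated. We therefore add a Hölder condition with an arbitrary exponent $\gamma>0$. For $\gamma\le\beta$ and kernels of smoothness $a\in[1,2]$, we construct an estimator with error

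$$r_n=\frac1{\sqrt n}+(n\log n)^{-\gamma/d_0}+\varepsilon_n^a,\qquad \varepsilon_n=\frac1{\log n}\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d_0)},\tag{2}$$

and prove that this order cannot be improved. For the Gaussian kernel and $\gamma=\beta$, it is polynomially smaller than (1) for every $\beta$ and $d_0$. In the Lipschitz case, $n^{-2/5}$ becomes $n^{-1/2}$ when $d_0\le2$, and $n^{-4/13}$ becomes $(n\log n)^{-1/3}$ when $d_0=3$.

We also treat copulas that are smoother than the marginals. Although $Q$ does not depend on the marginals, their roughness then enters the minimax exponent, even for the Gaussian kernel.

### 1.1 Related work

To our knowledge, (1) is the only earlier rate for $Q$. Yan et al. (2022), Chatterjee et al. (2024) and Moskvichev et al. (2026) study kernel discrepancies between conditional distributions. There the kernel is evaluated at observed responses, whereas conditional ranks are unobserved. Portier and Segers (2018) estimate a conditional copula at the parametric rate when it is constant in the covariate and the marginals are smooth.

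Our proofs borrow several ideas. Unbiased estimation of trigonometric approximations and moment-matching lower bounds come from Lepski et al. (1999). Han et al. (2020) combine such methods with Taylor corrections. The passage from $n$ to $n\log n$ through Chebyshev polynomials follows Wu and Yang (2019), and the corresponding lower bound is close to that of Zeng et al. (2024) for treatment effects. Demirkaya et al. (2018) combine nearest neighbours from different subsample sizes with signed weights. Robins et al. (2008) use unusually close pairs for variance estimation.

### 1.2 Notation

We use $\|\cdot\|$ for the maximum norm and $|\omega|$ for the total variation measure of $\omega$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the kernel and the model parameters. Throughout, $n$ is sufficiently large.

## 2 Preliminaries

This section defines the objects entering $Q$ and the notion of neighbour used by our estimators.

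### 2.1 Conditional copulas

Let $X,Y\in\mathbb R$ have continuous conditional distribution functions given $Z\in\mathbb R^d$. The conditional copula $\mathcal C_z$ is the law of $(F_{X|z}(X),F_{Y|z}(Y))$ given $Z=z$.

### 2.2 Kernel mean embeddings

Let $K$ be a positive definite kernel on $[0,1]^2$ with Hilbert space $\mathcal H$. A finite signed measure $\nu$ has embedding $\mu(\nu)=\int K(\cdot,w)\,\nu(dw)$. The kernel is *characteristic* if $\mu$ is injective on probability measures.

**Definition 2.1 (Kernel classes).** Regard $K$ as a function on $[0,1]^4$. Write $K\in\mathcal K_1$ if it is Lipschitz. For $1<a\le2$, write $K\in\mathcal K_a$ if it has an $(a-1)$-Hölder gradient.

All kernels allowed by GWQ lie in $\mathcal K_1$, and the Gaussian kernel lies in $\mathcal K_2$.

By Whitney extension and a cutoff, extend $K$ to a $2\pi$-periodic function on $\mathbb R^4$ with the same smoothness. Take an even Schwartz function $\varphi$ of integral one whose Fourier transform is supported in $[-1,1]^4$. For $\sigma>0$, the convolution $K_\sigma=K*\sigma^4\varphi(\sigma\,\cdot)$ is a trigonometric polynomial of degree at most $\sigma$ in each variable. It satisfies

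$$\|K-K_\sigma\|_\infty\lesssim\sigma^{-a},\qquad \|K_\sigma\|_\infty+\|\nabla K_\sigma\|_\infty\lesssim1,\qquad \|\nabla^2K_\sigma\|_\infty\lesssim\sigma^{2-a}.\tag{3}$$

### 2.3 Cells and successors

The *cells of level* $j\ge0$ are the preimages of half-open dyadic cubes of side $2^{-j}$ under $z\mapsto(\frac12+\frac1\pi\arctan z_i)_{i\le d}$. If $z,z'$ share such a cell, then

$$1\wedge\|z-z'\|\lesssim(1+\|z\|^2)2^{-j}.\tag{4}$$

Order points lexicographically by their sequences of cells, break ties with independent uniform marks, and close the order into a circle. The *$b$-successor* of a marked point in a sample is the next point on this circle among the sample's first $b$ observations.

Given a law $P$, the distribution function of a marked draw from $P$ in this order defines *quantile coordinates*. In these coordinates a sample from $P$ is uniform on a circle of length one, cells are arcs, and a covariate is almost surely determined by its coordinate. A draw from a law bounded by $CP$ has density at most $C$.

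## 3 Methodology

We now state the problem, construct the estimator and give its rates. Proofs are in the supplementary materials.

### 3.1 Problem statement

We observe two independent i.i.d. segments of triples $(X,Y,Z)$, of sizes $\eta$ and $n-\eta$. Primes refer to the second segment. Put $\mu_z=\mu(\mathcal C_z)$, $\mu'_z=\mu(\mathcal C'_z)$ and $\Lambda=(\mathbb P_Z+\mathbb P_{Z'})/2$. The target is

$$Q=\int\|\mu_z-\mu'_z\|_{\mathcal H}^2\,d\Lambda(z).$$

Expanding the square expresses $Q$ as a fixed linear combination of six integrals

$$T=\int t\,dP_0,\qquad t(z)=\langle\mu^{(1)}_z,\mu^{(2)}_z\rangle_{\mathcal H}.$$

Each of the labels $0,1,2$ designates one of the two segments, and $P_0$ is the covariate law of segment $0$. For $x\in\mathbb R^4$, write

$$F_z(x)=\big(F^{(1)}_{X|z}(x_1),F^{(1)}_{Y|z}(x_2),F^{(2)}_{X|z}(x_3),F^{(2)}_{Y|z}(x_4)\big).$$

Thus each *coordinate* $l\le4$ specifies a variable and a segment.

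### 3.2 Estimation via successors

Suppose $\gamma\le\beta$. We estimate each $T$ separately, combine the six estimates, and clip the result to $[0,4\|K\|_\infty]$ to obtain $\hat Q$. The integers $J$, $L$ and $k_*\ge2L$ are specified below.

**Splitting.** Reserve half of each segment for the empirical frequencies $\hat P_0(A)$ of the level-$J$ cells. Let $n_A,n'_A$ be the cell counts in the other halves, and put $k_A=\lfloor\min(n_A,n'_A)/23\rfloor$. Call $A$ *active* if $k_A\ge k_*$. Sums over $A$ or $B$ range over active cells. In each active cell, form the following disjoint groups in index order:

- an *anchor* group from segment $0$, of size $k_A$;
- two *outcome* groups, from segments $1$ and $2$, of size $k_A$;
- for each coordinate, a *correction* group and a *rank* group of size $k_A$, and a *Poisson* group of size $3k_A$.

Let $\check F_A(x)\in\mathbb R^4$ collect the empirical distribution functions of the rank groups.

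**Signed successors.** With $U_{L-1}$ the Chebyshev polynomial of the second kind, define

$$q(y)=y\{U_{L-1}(\sqrt y)/L\}^4=\sum_{i=1}^{2L-1}q_iy^i.$$

Put $b_0=\lfloor k_A/(2L)\rfloor$ and $c_{ib_0}=q_i$, with all other $c_b$ equal to zero.

For a given anchor, let $x_{bb'}\in\mathbb R^4$ join the responses of its $b$- and $b'$-successors in the two outcome groups. Let $W_{lb}$ be the relevant response of its $b$-successor in correction group $l$, and put $\tilde F_l(x)=\sum_bc_b\mathbf 1\{W_{lb}\le x_l\}$. The estimator is

$$\hat T=\sum_A\hat P_0(A)\hat T_A,\qquad \hat T_A=\frac1{k_A}\sum_{\text{anchors}}\sum_{b,b'}c_bc_{b'}\,h_A\big(x_{bb'},\tilde F(x_{bb'})\big).$$

Here $h_A(x,u)$ is a surrogate for $K(u)$ that is affine in $u$. Its choice depends on

$$\rho=\min\{1/2,\ \gamma/d_0,\ a\beta/(2\beta+d_0)\}.$$

**The surrogate when $\rho=1/2$.** In this case $a>1$. Take $L=1$, $k_*=2$, $2^J\asymp n^{1/(2\beta+d_0)}$ and

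$$h_A(x,u)=K(\check F_A(x))+\nabla K(\check F_A(x))^\top(u-\check F_A(x)).$$

**The surrogate when $\rho<1/2$.** We mix marginal estimates from several resolutions and extrapolate to the finest one. Set

$$L=\lceil c_0\log n\rceil,\quad k_*=\lceil\log^2n\rceil,\quad 2^{J_0}\asymp(n/L)^{1/(2\beta+d_0)},\quad H=\lceil\beta^{-1}\log_2L\rceil,\quad J=J_0+H.$$

For $0\le j\le H$, let $A_j$ be the level-$(J_0+j)$ cell containing $A$, and let $k(A_j)=\sum_{B\subset A_j}k_B$. Put $p_j(s)=(1-s)s^j$ for $j<H$ and $p_H(s)=s^H$. With $R=2^{\beta/2}$ and $s_*=\min\{2^{-d_0-1},(R-1)/2\}$, define

$$w_B(s)=\sum_{j}p_j(s)\frac{k_B\mathbf 1\{B\subset A_j\}}{k(A_j)},\qquad v_A=\sum_j\frac{s_*^j}{k(A_j)},$$

$$\ell_A=\inf_{z\in A}(1+\|z\|^2)^\beta,\qquad \delta_A=\ell_A2^{-J_0\beta},\qquad \sigma=\sigma_A=\min\{\sqrt{L/v_A},\,L/\delta_A\}.$$

Draw independent $m_{lB}\sim\mathrm{Poisson}(k_B)$. If some $m_{lB}$ exceeds $3k_B$, set $\hat T=0$. Otherwise let $S_{lB}(x)$ count the responses at most $x_l$ among the first $m_{lB}$ members of Poisson group $l$ in $B$. Define a linear functional on trigonometric polynomials by

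$$\mathcal T_s\,e^{i\langle\theta,\cdot\rangle}=\prod_{l,B}\Big(1+\frac{i\theta_lw_B(s)}{k_B}\Big)^{S_{lB}(x)}.$$

Finally take $D=\lceil C_0L\rceil$, nodes $s_r=rs_*/D$ for $0\le r\le D$, and Lagrange weights $\lambda_r=\prod_{r'\ne r}(1-s_{r'})/(s_r-s_{r'})$. Set

$$h_A(x,u)=\sum_{r=0}^D\lambda_r\Big\{\mathcal T_{s_r}K_\sigma+(\mathcal T_{s_r}\nabla K_\sigma)^\top\Big(u-\sum_Bw_B(s_r)\check F_B(x)\Big)\Big\}.\tag{5}$$

The proof fixes $C_0$ large and then $c_0$ small.

### 3.3 Consistency and rates

Fix $M\ge4$, $\alpha,\beta,\gamma>0$ and $0<d_0\le d$. Suppose $\min(\eta,n-\eta)\ge n/M$.

**Assumption 3.1 (Design).** (i) $M^{-1}\mathbb P_Z\le\mathbb P_{Z'}\le M\mathbb P_Z$. (ii) $\Lambda(\|z\|>t)\le Me^{-t^\alpha/M}$ for all $t>0$. (iii) For every $j$, at most $M2^{jd_0}$ cells of level $j$ have positive mass.

**Assumption 3.2 (Hölder marginals).** In both segments, for $W\in\{X,Y\}$ and $z_1,z_2\in\operatorname{supp}\Lambda$, we have $\|F_{W|z_1}-F_{W|z_2}\|_\infty\le M\|z_1-z_2\|^\beta$.

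**Assumption 3.3 (Hölder embeddings).** In both segments, for $z_1,z_2\in\operatorname{supp}\Lambda$, we have $\|\mu_{z_1}-\mu_{z_2}\|_\infty\le M\|z_1-z_2\|^\gamma$.

The first two assumptions are those of GWQ, with their small-ball condition weakened to (iii). Part (iii) always holds for $d_0=d$. It also holds if balls of radius $r\le1$ centred in the support have mass $\gtrsim r^{d_0}$.

Assumption 3.3 follows from Hölder continuity of the copulas in either maximum mean discrepancy or Wasserstein distance. It cannot simply be omitted.

**Proposition 3.4 (No rate without copula regularity).** *Let $K\in\mathcal K_1$ be characteristic. For any estimators $\tilde Q_n$ and any positive $a_n\to0$, there is a fixed pair of laws for which $|\tilde Q_n-Q|$ is not $\mathcal O_{\mathbb P}(a_n)$. Under these laws $Z,Z'$ are uniform on $[0,1]^d$ and all conditional marginals are uniform on $[0,1]$.*

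Let $\mathcal P$ be the class of pairs of laws satisfying Assumptions 3.1–3.3, and put $\mathcal R_n=\inf_{\tilde Q}\sup_{\mathcal P}\mathbb E|\tilde Q-Q|$.

**Theorem 3.5 (Exact rate of convergence).** *Let $1\le a\le2$.*

1. *If $\gamma\le\beta$ and $K\in\mathcal K_a$, then $\sup_{\mathcal P}\mathbb E|\hat Q-Q|\lesssim r_n$, with $r_n$ as in (2).*
2. *For all $\beta,\gamma$ and every characteristic $K\in\mathcal K_a$, we have $\mathcal R_n\gtrsim n^{-1/2}+(n\log n)^{-\gamma/d_0}$.*
3. *If $\gamma\le\beta$ and $a<2$, there is a fixed characteristic $K\in\mathcal K_a$ for which $\mathcal R_n\gtrsim r_n$.*

When $a=2$ and $\gamma\le\beta$, the first two terms of (2) dominate the third. Hence every characteristic $K\in\mathcal K_2$ has

$$\mathcal R_n\asymp n^{-1/2}+(n\log n)^{-\gamma/d_0}.$$

The exponent $\gamma$ can always be lowered at the cost of enlarging $M$. For these kernels the rate is therefore $n^{-1/2}$ whenever $\min(\beta,\gamma)\ge d_0/2$.

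**Theorem 3.6 (Copulas smoother than marginals).** *Let $K\in\mathcal K_2$ be characteristic and $\beta<\gamma\le d_0/2$. With $\kappa=\beta\gamma/\{(\beta+\gamma)d_0\}$,*

$$n^{-2\kappa}(\log n)^{-\kappa}\lesssim\mathcal R_n\lesssim n^{-2\kappa}(\log n)^C.$$

In particular, for the Gaussian kernel, $d_0\ge2$ and all $\beta,\gamma\in(0,1]$, the minimax exponent is $d_0^{-1}\min\{\gamma,\,2\beta\gamma/(\beta+\gamma)\}$.

### 3.4 Inference

In the setting of Theorem 3.5(1), Markov's inequality shows that $\hat Q\pm Cr_n/\tau$ covers $Q$ with probability at least $1-\tau$ throughout $\mathcal P$. Rejecting $Q=0$ when this interval excludes zero gives a level-$\tau$ test whose power tends to one if $Q/r_n\to\infty$. The test remains valid when the marginals or the covariate law change, in which case the observations are not exchangeable. We do not claim that this detection threshold is optimal.

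## 4 Discussion

The difficulty of estimating $Q$ depends on the smoothness of the copulas, the marginals and the kernel. Theorem 3.5 gives the exact rate for $\gamma\le\beta$. Its third term is a worst case over $\mathcal K_a$, so a particular rough kernel may allow a faster rate. Theorem 3.6 leaves a logarithmic gap. We do not settle the range $\beta<d_0/2<\gamma$, or rough kernels with $\gamma>\beta$ in general. The estimators use the smoothness parameters, and their sample splitting is designed for the proofs rather than for small samples.

# Supplementary materials

## A Proofs

We list the classical tools first and then prove the results in the order stated.

### A.1 External results and definitions

**(E1) Efron–Stein inequality.** If $V$ is a square-integrable function of independent variables and $V^{(i)}$ is its value after resampling variable $i$, then $\operatorname{Var}V\le\frac12\sum_i\mathbb E(V-V^{(i)})^2$.

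**(E2) Bernstein's inequality.** A trigonometric polynomial $f$ of degree at most $\sigma$ in each variable satisfies $\|\partial_lf\|_\infty\le\sigma\|f\|_\infty$. Consequently $|f(u+w)|\le e^{\sigma\|w\|_1}\|f\|_\infty$ for real $u$ and complex $w$.

**(E3) Hermite's interpolation formula.** For entire $\Phi$, with the nodes and weights of Section 3.2,

$$\Phi(1)-\sum_r\lambda_r\Phi(s_r)=\frac1{2\pi i}\oint_{|s|=R}\frac{\Phi(s)}{s-1}\prod_r\frac{1-s_r}{s-s_r}\,ds.$$

**(E4) Chebyshev's growth bound.** A polynomial $f$ of degree at most $L$, where $L\ge2$, satisfies $|f(0)|\le(\frac{L+1}{L-1})^L\sup_{[1,L^2]}|f|\le9\sup_{[1,L^2]}|f|$.

**(E5) Moment matching** (Bernstein, 1938; Lepski et al., 1999). For $1\le a<2$ and $L\ge1$, there are two probability measures on $[-1,1]$ with equal moments up to order $L$ whose integrals of $|x|^a$ differ by at least $c_aL^{-a}$.

**(E6) Fuzzy hypotheses** (Tsybakov, 2009, Theorem 2.15). Suppose two priors give probability $1-o(1)$ to members of $\mathcal P$ with $Q\le q_0$ and $Q\ge q_0+\Delta$, respectively. If their mixture laws are within total variation distance $1/2$, then $\mathcal R_n\gtrsim\Delta$.

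**The mixture model.** Let $\mathcal C^0$ and $\mathcal C^1$ be the independence and comonotone copulas. Give both segments uniform conditional marginals, with $\mathcal C_z=(1-p(z))\mathcal C^0+p(z)\mathcal C^1$ and $\mathcal C'_z=\mathcal C^0$. Then $Q=D_0\int p^2\,d\Lambda$, where $D_0>0$ for characteristic $K$. The data can be generated from the covariates and $\mathrm{Bernoulli}(p(Z))$ labels. It suffices to prove lower bounds when those are observed.

### A.2 Proof of Proposition 3.4

Use the mixture model with uniform covariates. Choose increasing $n_j$ with $a_{n_j}\le4^{-j}$, and put $I_j=\{z\in[0,1]^d:2^{-j}\le z_1<2^{1-j}\}$ for $j\ge1$.

Draw independent fair bits $e_j$. If $e_j=0$, set $p=1/2$ on $I_j$. Otherwise cut $I_j$ into $n_j^3$ equal slabs and bisect each. Independently in each slab, set $p=1$ on a random half and $p=0$ on the other. Then

$$Q=\frac{D_0}4\sum_j2^{-j}(1+e_j).$$

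Fix $p$ outside $I_j$ and take sample size $n_j$. Unless two observations share a slab, the labels in $I_j$ are independent and fair under either value of $e_j$. Such a collision has probability at most $1/n_j$. Hence the prior average of $\mathbb P(|\tilde Q_{n_j}-Q|\ge D_02^{-j}/8)$ is at least $(1-1/n_j)/2$.

By the reverse Fatou lemma, some fixed $p$ makes the limit superior of these probabilities at least $1/2$. Since $2^{-j}/a_{n_j}\to\infty$, the claim follows. ∎

### A.3 Proof of Theorem 3.5, upper bound

Let $\mathcal N$ denote the cell counts. Given $\mathcal N$, the groups are independent i.i.d. samples from their segments conditioned on their cells.

We analyse the version in which the Poisson groups are extended to infinite i.i.d. sequences. It differs from the actual estimator with probability $\lesssim ne^{-\log^2n}$, which is negligible after clipping.

Put $F_A(x)=\mathbb E[\check F_A(x)\mid\mathcal N]$. For $j\le J$ and support points $z,z'$ in the level-$j$ cell containing $A$, inequality (4) gives

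$$\|F_z-F_{z'}\|_\infty\lesssim\ell_A2^{-j\beta}.\tag{6}$$

The tail condition gives $\sum_AP_0(A)\ell_A^2\lesssim1$. Since $\mathbb E(1+\mathrm{Bin}(m,p))^{-1}\le1/(mp)$, every level-$J$ cell satisfies

$$P_0(A)\,\mathbb E(1+k_A)^{-1}\lesssim1/n.\tag{7}$$

**Lemma A.1 (Signed weights).** *The signed measure $\omega=\sum_bc_b\,\mathrm{Beta}(1,b)$ has mass one, and*

$$\sum_b|c_b|\le81^L,\qquad |\omega|([0,1])\lesssim1,\qquad \int p\,d|\omega|(p)\lesssim\frac1{k_AL}.$$

*Proof.* The mass is $q(1)=1$. The Chebyshev recurrence bounds the absolute coefficient sum of $U_{L-1}$ by $3^L$, which gives the first inequality.

Write $(1-p)^{b_0}=\cos^2\phi$ with $0\le\phi\le\pi/2$. Then $p\le b_0^{-1}\log(\sec^2\phi)$ and

$$\omega((p,1])=\psi(\phi)^4\cos^2\phi,\qquad \psi(\phi)=\frac{\sin L\phi}{L\sin\phi}.$$

Since $|\psi|+|\psi'|/L\lesssim(1+L\phi)^{-1}$, the derivative of this tail function in $\phi$ is $O(L(1+L\phi)^{-4})$. This bound has integral $O(1)$. Its integral against $\log(\sec^2\phi)$ is $O(L^{-2})$, because that function is integrable and is $O(\phi^2)$ near zero. Finally, $b_0\ge k_A/(4L)$. ∎

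Call $(x,u)$ *admissible* for $A$ if $\|u-F_A(x)\|\le C\ell_A2^{-J\beta}$, for a sufficiently large fixed $C$.

**Lemma A.2 (Reduction to the surrogate).** *Suppose that, for every $x$, the coefficients of $h_A(x,\cdot)$ have second moments at most $e^{CL}$ given $\mathcal N$. Then there are $\mathcal N$-measurable signed measures $\Gamma_A$, of total variation $O(1)$ and concentrated on admissible pairs, such that*

$$\mathbb E\Big|\hat T-T-\sum_AP_0(A)\mathcal E_A\Big|\lesssim\frac{e^{CL}}{\sqrt n}+(nL)^{-\gamma/d_0}+\frac{k_*2^{Jd_0}}n,$$

*where $\mathcal E_A=\int\{h_A(x,u)-K(u)\}\,d\Gamma_A$.*

*Proof.* We may assume $\gamma\le d_0/2$, since replacing a larger $\gamma$ by $d_0/2$ adds only $(nL)^{-1/2}$.

*Step 1: cell weights.* By (7) and Markov's inequality, the inactive cells have expected total mass $\lesssim k_*2^{Jd_0}/n$. By Lemma A.1, each anchor's summand has second moment at most $e^{CL}$, even conditionally on the anchor, outcome and correction groups. Since $\hat P_0$ comes from independent data, replacing it by $P_0$ costs $e^{CL}/\sqrt n$.

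*Step 2: fluctuations.* Let $\bar T_A$ be the mean of $\hat T_A$ given $\mathcal N$ and all surrogates. Resampling an anchor changes one summand. Resampling an outcome or correction observation affects only anchors whose $b$-successor is the old or the new observation, for one of at most $2L$ values $b\ge b_0$.

In quantile coordinates within $A$, anchors have density at most $M^2$. The spacing before a given one of $b$ uniform points has second moment at most $2/b^2$. The number of affected anchors therefore has second moment $O(L^4)$. By (E1),

$$\mathbb E[(\hat T_A-\bar T_A)^2\mid\mathcal N]\le e^{CL}/k_A.$$

The cells are independent given $\mathcal N$ and the surrogates. By (7), replacing every $\hat T_A$ by $\bar T_A$ costs $e^{CL}/\sqrt n$.

*Step 3: the mean.* Fix a marked anchor $\zeta$ with covariate $z$. For each of the six outcome and correction groups, let $z_p$ be the covariate at quantile distance $p$ ahead of $\zeta$. The $b$-successor lies at a $\mathrm{Beta}(1,b)$ distance. Thus the expectation of a weighted sum over successors is an integral against $\omega(dp)$.

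Let $\bar F_\zeta$ be the resulting mean of $\tilde F$. Let $\bar\Pi_\zeta$ be the product of the two $\omega$-mixtures of conditional outcome laws. Define $\Gamma_A$ as the average over $\zeta$ of the image of $\bar\Pi_\zeta$ under $x\mapsto(x,\bar F_\zeta(x))$. Lemma A.1 and (6) give bounded variation and admissibility. The groups are independent and $h_A$ is affine in $u$, so

$$\bar T_A=\mathcal E_A+\int K(u)\,d\Gamma_A.$$

Suppose the outcomes have covariates $z_1,z_2$. Evaluated at their true conditional ranks, $K$ has mean $\langle\mu^{(1)}_{z_1},\mu^{(2)}_{z_2}\rangle$. Also $|\langle f,\mu(\mathcal C)\rangle|\le\|f\|_\infty$ for $f\in\mathcal H$. The Lipschitz property of $K$, Assumptions 3.2–3.3 and $\gamma\le\beta$ now give

$$\Big|\int K\,d\Gamma_A-\int t\,dP_0(\cdot\mid A)\Big|\lesssim\sum_{\text{six groups}}\mathbb E_\zeta\int(1\wedge\|z-z_p\|)^\gamma\,d|\omega|(p).\tag{8}$$

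Fix one group. Weight the measure on $(z,z_p)$ appearing on the right by $P_0(A)$, sum over $A$, and average over $\mathcal N$. Call the result $\mathfrak m$. Its first marginal is at most $CP_0$.

If $j>J$ and $A$ contains $M_j(A)$ level-$j$ cells of positive mass, a step of length $p$ leaves its level-$j$ cell with probability at most $M^2pM_j(A)$. For $j\le J$ it never does. Let $\Delta=\inf\{2^{-j}:z,z_p\text{ share a level-}j\text{ cell}\}$. Lemma A.1 and (7) yield

$$\mathfrak m(\Delta>2^{-j})\lesssim1\wedge\frac{2^{jd_0}}{nL}.$$

Since $4\gamma/3<d_0$, summing over $j$ gives $\int\Delta^{4\gamma/3}d\mathfrak m\lesssim(nL)^{-4\gamma/(3d_0)}$. By (4), the tail condition and Hölder's inequality with exponents $4$ and $4/3$, the total contribution of (8) is $\lesssim(nL)^{-\gamma/d_0}$. ∎

**The case $\rho=1/2$.** The surrogate has bounded coefficients, and $|h_A(x,u)-K(u)|\lesssim\|u-\check F_A(x)\|^a$. Therefore

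$$\mathbb E[|\mathcal E_A|\mid\mathcal N]\lesssim(\ell_A^22^{-2J\beta}+1/k_A)^{a/2}.$$

Jensen's inequality and (7) bound $\mathbb E\sum_AP_0(A)|\mathcal E_A|$ by a multiple of $(2^{-2J\beta}+2^{Jd_0}/n)^{a/2}\lesssim n^{-1/2}$. The terms in Lemma A.2 are also $O(n^{-1/2})$.

**The case $\rho<1/2$.** Condition on $\mathcal N$, fix $A$ and $x$, and put $u(s)=\sum_Bw_B(s)F_B(x)$.

*Step 1: moments.* For $0\le s\le s_*$, the $p_j(s)$ form a probability vector. Jensen's inequality gives $\sum_Bw_B(s)^2/k_B\le v_A$.

The $S_{lB}(x)$ are independent Poisson variables with means $k_BF_{B,l}(x)$. Put $V_l=\sum_Bw_B(s)^2F_{B,l}(x)/k_B\le v_A$. The Poisson generating function gives $\mathbb E\mathcal T_sf=f(u(s))$ and

$$\mathbb E\big[\mathcal T_se^{i\langle\theta,\cdot\rangle}\,\mathcal T_se^{i\langle\theta',\cdot\rangle}\big]=e^{i\langle\theta+\theta',u(s)\rangle}\exp\Big(-\sum_lV_l\theta_l\theta'_l\Big).$$

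Expanding the last factor over multi-indices $\iota$ shows that

$$\mathbb E(\mathcal T_sf)^2=\sum_\iota\frac{V^\iota}{\iota!}\{\partial^\iota f(u(s))\}^2.$$

For real $f$ of degree at most $\sigma$, (E2) and $v_A\sigma^2\le L$ imply

$$\mathbb E(\mathcal T_sf)^2\le e^{4L}\|f\|_\infty^2,\qquad \operatorname{Var}(\mathcal T_sf)\le4v_Ae^{4L}\|\nabla f\|_\infty^2.\tag{9}$$

Moreover $\sum_r|\lambda_r|\le(D/s_*)^D2^D/D!\le(2e/s_*)^D$. Thus Lemma A.2 applies.

*Step 2: bias.* Let $(x,u)$ be admissible. By (6), $\|F_B(x)-u\|\lesssim\delta_A2^{-j\beta}$ whenever $B\subset A_j$. Since $\sum_jp_j(s)=1$, every complex $s$ with $|s|\le R$ satisfies

$$\|u(s)-u\|\lesssim\delta_A\sum_jR^j2^{-j\beta}\lesssim\delta_A\le L/\sigma.\tag{10}$$

Consider the entire function

$$\Phi(s)=K_\sigma(u(s))+\nabla K_\sigma(u(s))^\top(u-u(s))-K_\sigma(u).$$

By Step 1 and the independence of the rank and Poisson groups,

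$$\mathbb Eh_A(x,u)=K_\sigma(u)+\sum_r\lambda_r\Phi(s_r).$$

Taylor's formula, (3), (E2) and (10) give $|\Phi(s)|\le\sigma^{-a}e^{C_1L}$ on $|s|\le R$, with $C_1$ independent of $C_0$ and $c_0$. Also $u(1)=F_A(x)$ and $\|u(1)-u\|\lesssim\delta_A/L\le1/\sigma$, so $|\Phi(1)|\lesssim\sigma^{-a}$.

By (E3), the interpolation error is $\lesssim\sigma^{-a}e^{C_1L}(R-s_*)^{-D}$. As $R-s_*>1$, we can choose $C_0$ so that this is $O(\sigma^{-a})$. With (3), we obtain

$$|\mathbb E[\mathcal E_A\mid\mathcal N]|\lesssim\sigma_A^{-a}.\tag{11}$$

*Step 3: variance.* Split the last factor in (5) into $u-u(s_r)$ and $u(s_r)-\sum_Bw_B(s_r)\check F_B(x)$. The second part is centred, independent of $\mathcal T_{s_r}$, and has variance $O(v_A)$. By (3), (9) and (10), each expression in braces in (5) has variance at most

$$Ce^{4L}v_A(1+\sigma^2\delta_A^2)\le e^{CL}v_A.$$

Here we used $\|\nabla^2K_\sigma\|_\infty\lesssim\sigma$, which follows from (E2). Since $v_A\le2/k_A$, Minkowski's inequality gives $\operatorname{Var}(\mathcal E_A\mid\mathcal N)\le e^{CL}/k_A$.

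The variables $\mathcal E_A$ from different level-$J_0$ cells are conditionally independent. Each such cell contains at most $2^{Hd}\le e^{CL}$ level-$J$ cells. Cauchy–Schwarz and (7) give

$$\mathbb E\operatorname{Var}\Big(\sum_AP_0(A)\mathcal E_A\,\Big|\,\mathcal N\Big)\le e^{CL}/n.$$

*Step 4: averaging over counts.* Outside an event of probability $O(ne^{-c\log^2n})$, every active cell has $k_A\gtrsim nP_0(A)$. This is automatic if $nP_0(A)\le k_*$, and follows from Chernoff's bound otherwise. When it holds,

$$\sum_AP_0(A)v_A\lesssim\frac1n\sum_js_*^j2^{(J_0+j)d_0}\lesssim\frac{2^{J_0d_0}}n.$$

The exceptional event is negligible because $v_A\le2$. By (11) and Jensen's inequality, the total bias is at most a multiple of

$$\Big(\mathbb E\sum_AP_0(A)\sigma_A^{-2}\Big)^{a/2}\lesssim\Big(\frac{2^{J_0d_0}}{nL}+\frac{2^{-2J_0\beta}}{L^2}\Big)^{a/2}\asymp\varepsilon_n^a.$$

Together with Lemma A.2, this proves

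$$\mathbb E|\hat T-T|\lesssim\frac{e^{CL}}{\sqrt n}+(nL)^{-\gamma/d_0}+\varepsilon_n^a+(\log n)^Cn^{-2\beta/(2\beta+d_0)}.$$

The constant in $e^{CL}$ does not depend on $c_0$. Taking $Cc_0<1/2-\rho$ makes the first term $o(r_n)$.

The last term is $o(r_n)$ because $2\beta/(2\beta+d_0)>\rho$. Indeed, this exponent is at least $1/2$ if $\beta\ge d_0/2$, and exceeds $\beta/d_0\ge\gamma/d_0$ otherwise. ∎

### A.4 Proof of Theorem 3.5, lower bounds

From now on $L=\lceil2\log n\rceil$. We begin with three constructions.

*Atoms.* Start from the level-2 cell $[0,1)^d$. At each step keep equally many children of every retained cell, so that $2^{\lfloor(i-2)d_0\rfloor}$ cells remain at level $i$. At level $j$, take the preimages of the cube centres. These $N\asymp2^{jd_0}$ atoms have mutual distances in $[2^{-j},1]$. Every law on them satisfies Assumption 3.1(ii)–(iii).

*Poissonization.* Some priors assign masses summing to $1+o_{\mathbb P}(1)$, which we normalize to obtain covariate laws. It suffices to compare Poisson experiments with intensities $2n$ times the unnormalized masses. With probability $1-o(1)$, these contain i.i.d. samples of the required sizes.

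Finite complex measures on point configurations form a Banach algebra under superposition, with the total variation norm. In this algebra, the Poisson law with intensity $y\Gamma$ is $e^{yG}$. Here $G=\Gamma-\|\Gamma\|\,1$, with $\Gamma$ placed on one-point configurations, and $\|G\|=2\|\Gamma\|$.

*An extrapolating measure.* By (E4) and the Hahn–Banach and Riesz theorems, evaluation at zero on polynomials of degree at most $L$ is represented by a signed measure on $[1,L^2]$ of norm at most $9$. Normalize it to a measure $\nu$ of norm one. Then

$$\vartheta:=\nu([1,L^2])\ge1/9,\qquad \int\lambda^m\,d\nu=0\quad(1\le m\le L).$$

Let $g=d\nu/d|\nu|\in\{-1,1\}$. For an entire Banach-valued function $\Psi$, Cauchy's estimates give

$$\Psi(0)=0,\quad\sup_{|\lambda|=e^3L^2}\|\Psi(\lambda)\|\le4e^L\quad\Longrightarrow\quad\Big\|\int\Psi\,d\nu\Big\|\le4e^L\sum_{m>L}e^{-3m}\le e^{-2L}.\tag{12}$$

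**Proof of part 2.** In the mixture model, compare the constants $p=1/2$ and $p=1/2+c/\sqrt n$. For small $c$, (E6) gives $\mathcal R_n\gtrsim n^{-1/2}$.

For the other term, take $N\asymp nL$ atoms with $N\ge10e^3nL$, and put $\delta=c2^{-j\gamma}$. Independently at each atom, draw $\lambda$ from $\lambda^{-1}|\nu|(d\lambda)$, placing the remaining probability at zero. Draw an independent fair sign $r$. The two priors set $s=\pm rg(\lambda)$, where $g(0)=1$.

Give the atom masses $\lambda/N$ and $\lambda(1+r/2)/N$ in the two segments, and set $p=1/2+\delta s$. We have $\mathbb E\lambda=1$ and $\mathbb E\lambda^2\le L^2=o(N)$. Hence, for small $c$, the normalized laws belong to $\mathcal P$ with probability $1-o(1)$. Since $\mathbb E\lambda s=0$ and $\mathbb E\lambda rs=\pm\vartheta$,

$$Q=D_0\big\{\tfrac14+\delta^2\pm\delta\vartheta/4+o_{\mathbb P}(\delta)\big\}.$$

The Poisson law at one atom is $e^{\lambda yG_{rs}}$, with $y=2n/N$ and $\|G_{rs}\|\le5$. The two mixtures at that atom differ by $\frac12\int\Psi\,d\nu$, where

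$$\Psi(\lambda)=\lambda^{-1}\sum_{r,s=\pm1}rs\,e^{\lambda yG_{rs}}.$$

The element $G_{rs}$ is the sum of a function of $r$ and a function of $s$. The constant and linear terms of the sum therefore vanish, so $\Psi$ is entire and $\Psi(0)=0$. Our choice of $N$ gives the norm bound in (12).

The full mixtures are thus within $Ne^{-2L}=o(1)$. By (E6), $\mathcal R_n\gtrsim\delta\asymp(n\log n)^{-\gamma/d_0}$. ∎

**Proof of part 3.** By part 2, it remains to prove $\mathcal R_n\gtrsim\varepsilon_n^a$ when $a\beta/(2\beta+d_0)<1/2$. Take the characteristic kernel

$$K(w,w')=e^{-\|w-w'\|_2^2}+f(w)f(w'),\qquad f(u,v)=|\cos\pi(u-v)|^a,$$

which belongs to $\mathcal K_a$.

In the second segment let $X'=Y'$ be uniform. In the first, let $(X,Y)$ equal $(\xi,1+\xi)$ with probability $p$ and $(1+\xi,\xi)$ otherwise, where $\xi$ is uniform on $[0,1]$. Only the Bernoulli label carries information about $p$.

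The ranks in the two cases are $(p\xi,\,1-p+p\xi)$ and $(p+(1-p)\xi,\,(1-p)\xi)$. The copula is therefore the law of $(U,\,U-p\bmod1)$ for uniform $U$, on which $f=|\cos\pi p|^a$. These formulas show that the marginals and the embedding are Lipschitz in $p$. They also show that the Gaussian part of the squared discrepancy is smooth in $p$.

The other part of the squared discrepancy is $(1-|\cos\pi p|^a)^2$. Thus, at $p=1/2+h$, the integrand of $Q$ is a Lipschitz function of the form

$$\psi(h)=\psi_0+\psi_1h-2\pi^a|h|^a+O(h^2).$$

Let both covariate laws be uniform on the atoms of level $j$, where $2^j\asymp(n/L)^{1/(2\beta+d_0)}$. Put $\delta=c2^{-j\beta}$, with $c$ small enough that $4\delta^2n/N\le Le^{-3}$. At each atom independently, set $p=1/2+\delta x$, with $x$ drawn from one of the two measures in (E5). For small $c$ these laws belong to $\mathcal P$, because $\gamma\le\beta$.

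Since $a<2$, the prior means of $Q$ differ by at least $c(\delta/L)^a-O(\delta^2)\asymp\varepsilon_n^a$. The prior standard deviations are $O(\delta/\sqrt N)=O(\sqrt{L/n})=o(\varepsilon_n^a)$.

Given $k$ labels $\epsilon_i=\pm1$ at an atom, the mixture likelihood relative to fair labels is $\mathbb E_x\prod_i(1+2\delta x\epsilon_i)$. Products of distinct signs are orthonormal, and the first $L$ moments match. The squared total variation distance at the atom is therefore at most $\sum_{m>L}\binom km(4\delta^2)^m$.

For the binomial count $k$, we have $\mathbb E\binom km\le(n/N)^m/m!$. The expectation of the last sum is then at most $\sum_{m>L}e^{-2m}\le e^{-2L}$. The full mixtures are within $Ne^{-L}=o(1)$, and (E6) applies. ∎

### A.5 Proof of Theorem 3.6

**Upper bound.** We correct the ranks using pairs of unusually close observations. Write $\lessapprox$ for inequality up to a power of $\log n$, and set

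$$2^{J_0}\asymp n^{1/(2\beta+d_0)},\qquad 2^{J\beta}\asymp n^{2\kappa},\qquad N=n^22^{-Jd_0}\asymp n^{2\beta/(\beta+\gamma)}\le n.$$

Note that $J\ge J_0$. To estimate $T$, take five disjoint subsamples of size $m\asymp n$: anchors from segment $0$, and a pilot sample and a matching sample from each segment $e=1,2$.

Let $n_e(z)$ be the pilot count in the level-$J_0$ cell of $z$. Call $\lfloor\log_2(1+n_e(z))\rfloor$ the *stratum* of $z$. For matching sample $e$, order points first by stratum and then as in Section 2.3. A *pair* consists of two consecutive observations in the same level-$J$ cell. Match each anchor to the next pair on the circle, located by its leading member. If there is no pair, return zero.

For an anchor, let $x,\tilde x\in\mathbb R^4$ collect the responses of the leading and trailing members of its two pairs. Put $\tilde u_l=\mathbf 1\{\tilde x_l\le x_l\}$. Let $\hat u$ be the pilot empirical distribution functions at $x$, computed in the level-$J_0$ cells of the leading members and set to zero in empty cells. Define $\hat T$ as the average over anchors of

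$$K(\hat u)+\nabla K(\hat u)^\top(\tilde u-\hat u).$$

*Step 1: distance to a pair.* Fix $e$ and the pilot covariates, and use quantile coordinates for the new order. Let $\mathsf g(\xi)$ be the forward distance from $\xi$ to a pair, with $\mathsf g=1$ if none exists.

Suppose $(\xi,\xi+p)$ contains $b$ endpoints of level-$J$ arcs. Cut it into $2(b+1)$ equal pieces and select $b+1$ pieces containing no endpoint. If a selected piece holds two observations, then $\mathsf g(\xi)<p$.

The number of couples of observations sharing a selected piece has mean $\asymp(mp)^2/(b+1)$. Its variance is at most its mean plus $(mp)^3/(b+1)^2$. By Chebyshev's inequality,

$$\mathbb P(\mathsf g(\xi)\ge p)\lesssim\frac{b+1}{(mp)^2}+\frac1{mp}.$$

The average of $b$ over $\xi$ is $O(p2^{Jd_0})$. Hence, for an independent $\xi$ with bounded density,

$$\mathbb P(\mathsf g(\xi)\ge p)\lesssim1/(Np).\tag{13}$$

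In particular, pairs exist with probability $1-O(1/N)$.

The intersections of strata with level-$j$ cells form $O(2^{jd_0}\log n)$ arcs. The probability that an anchor and the leading member of its pair differ in stratum or level-$j$ cell is therefore

$$\lesssim\inf_p\Big\{\frac1{Np}+p2^{jd_0}\log n\Big\}\lessapprox(2^{jd_0}/N)^{1/2}.\tag{14}$$

*Step 2: variance.* Condition on all covariates, marks and pilot responses. The matching is then fixed, the summands are bounded, and each observation belongs to at most two pairs. By (E1), the variance is at most a constant times the sum of the squared fractions of anchors assigned to each pair.

The squared gaps between pairs sum to $2\int\mathsf g(\xi)\,d\xi$. By (13), the expected conditional variance is $\lesssim1/m+(\log n)/N$.

*Step 3: bias.* Outside an event of probability $1/n$, all observed covariates have norm $\lessapprox1$. Let $z$ be an anchor and $z_1,z_2$ the covariates of the leading members. Let $u$ be their true conditional ranks.

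By (4), the conditional mean of $\tilde u$ given $x$ differs from $u$ by $\lessapprox2^{-J\beta}$. The Taylor remainder is $O(\|\hat u-u\|^2)$, and $K(u)$ has conditional mean $\langle\mu^{(1)}_{z_1},\mu^{(2)}_{z_2}\rangle$. Thus the expected absolute conditional bias of a summand, relative to $t(z)$, is

$$\lessapprox\frac1n+2^{-J\beta}+2^{-2J_0\beta}+\sum_e\mathbb E\Big[\frac1{1+n_e(z_e)}+(1\wedge\|z-z_e\|)^\gamma\Big].$$

Within a stratum, $1+n_e$ varies by at most a factor of two. So (14) with $j=0$ and the binomial bound used in (7) give

$$\mathbb E(1+n_e(z_e))^{-1}\lessapprox2^{J_0d_0}/n+N^{-1/2}.$$

By (4), (14) and $\gamma\le d_0/2$,

$$\mathbb E(1\wedge\|z-z_e\|)^\gamma\lessapprox\sum_j2^{-j\gamma}\{1\wedge(2^{jd_0}/N)^{1/2}\}\lessapprox N^{-\gamma/d_0}.$$

The anchor average of $t$ has error $O(n^{-1/2})$. Altogether,

$$\mathbb E|\hat T-T|\lessapprox2^{-J\beta}+N^{-\gamma/d_0}+n^{-2\beta/(2\beta+d_0)}\lesssim n^{-2\kappa},$$

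where the last step again uses $\gamma\le d_0/2$.

**Lower bound.** The idea is that averaging two laws with the same copula can change the copula to first order in the distance between their marginals.

*Step 1: two copulas.* Let $1/\delta$ be an integer. Take independent $I$ uniform on $\{0,\dots,1/\delta-1\}$ and $Y,\xi$ uniform on $[0,1]$. Put $S=\mathbf 1\{Y>1/2\}$. For $b=0,1$, let $\Pi_b$ be the law of

$$(3I+S+b+\xi,\ Y).$$

These laws are translates, so they share a copula $\mathcal C^+$. Let $\mathcal C^-$ be the copula of $\bar\Pi=(\Pi_0+\Pi_1)/2$. The marginal distribution functions of the three laws differ by at most $\delta$.

Under each law the first rank $U$ lies in $[\delta I,\delta(I+1)]$. Given $I$ and $Y$, the mean of $U/\delta-I$ is $1/4+S/2$ under $\Pi_b$, and $5/16+3S/8$ under $\bar\Pi$. For every $f\in C^1([0,1]^2)$, it follows that

$$\Big|\int f\,d(\mathcal C^+-\mathcal C^-)\Big|\le\delta\|\partial_1f\|_\infty,$$

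$$\frac1\delta\int f\,d(\mathcal C^+-\mathcal C^-)\longrightarrow\frac1{16}\iint\partial_1f(u,v)\operatorname{sgn}(v-\tfrac12)\,du\,dv=\frac1{16}\int f\,d\chi\tag{15}$$

as $\delta\to0$. Here $\chi$ is the signed measure given by $\int f\,d\chi=\int\{f(1,v)-f(0,v)\}\operatorname{sgn}(v-\frac12)\,dv$.

The measure $\chi$ is nonzero and has mass zero, so $\mu(\chi)\ne0$. Taking $f=\mu(\chi)$ in (15) shows that $\mathcal C\mapsto\int\mu(\chi)\,d\mathcal C$ is not constant on copulas. Fix a copula $\mathcal C'$ at which its value differs from that at the independence copula $\mathcal C^0$.

Put $Q^\pm=\|\mu(\mathcal C^\pm)-\mu(\mathcal C')\|_{\mathcal H}^2$. Then $Q^+-Q^-=\int f_\delta\,d(\mathcal C^+-\mathcal C^-)$, where $f_\delta=\mu(\mathcal C^++\mathcal C^--2\mathcal C')$. As $\delta\to0$, $f_\delta$ converges in $C^1$ to $2\mu(\mathcal C^0-\mathcal C')$. Hence (15) gives $|Q^+-Q^-|\asymp\delta$.

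*Step 2: priors.* Modify the atom construction by keeping only the lowest corner child at level $j_1+1$, then resuming the branching one level late. The $N\asymp2^{jd_0}$ atoms form $N_1\asymp2^{j_1d_0}$ equal blocks, separated by at least $2^{-j_1-1}$. Choose $j_1<j$ and $\delta$ with

$$\delta\asymp2^{-j\beta}\asymp2^{-j_1\gamma},\qquad 4e^7n^2L\le NN_1\lesssim n^2L.$$

Then $\delta\asymp(n^2L)^{-\kappa}$. Because $\gamma>\beta$, both $N/n$ and $N/N_1$ grow polynomially.

Independently in each block, draw $\lambda\sim|\nu|$. The two priors set $s=\pm g(\lambda)$. Independently within the block, give each atom mass $\lambda/N$ with probability $1/\lambda$, and mass zero otherwise. Both segments use these masses.

If $s=1$, each atom receives first-segment law $\Pi_0$ or $\Pi_1$ by an independent fair coin. If $s=-1$, each receives $\bar\Pi$. The second-segment law is always $\mathcal C'$.

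The copula is constant within each block. Assumptions 3.2–3.3 therefore hold once the constant in $\delta$ is small. Given $\lambda$, a block's mass has mean $1/N_1$ and second moment at most $(1+L^2N_1/N)/N_1^2$. By Chebyshev's inequality, the total mass is $1+o_{\mathbb P}(1)$ and

$$Q=\frac{Q^++Q^-}2+\frac{Q^+-Q^-}2\{\pm\vartheta+o_{\mathbb P}(1)\}.$$

*Step 3: indistinguishability.* Put $y=2n/N$. Given $(\lambda,s)$, the Poisson mixture at one atom is

$$1+\lambda^{-1}(\mathbb Ee^{\lambda yG}-1)=1+y\,\mathbb EG+\sum_{m\ge2}\frac{\lambda^{m-1}y^m}{m!}\,\mathbb EG^m,$$

where $\|G\|=4$ and the expectation is over the coin. The element $1+y\,\mathbb EG$ is a probability measure. It does not depend on $s$, because $\bar\Pi$ is the average of $\Pi_0$ and $\Pi_1$. For complex $\lambda$ with $|\lambda|y\le1$, the remaining series has norm at most $e^4|\lambda|y^2$.

The block law $\Theta_s(\lambda)$ is the product of $N/N_1$ such atom laws. It is entire in $\lambda$, and $\Theta_1(0)=\Theta_{-1}(0)$. On $|\lambda|=e^3L^2$,

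$$\|\Theta_s(\lambda)\|\le\exp\{4e^7L^2n^2/(NN_1)\}\le e^L.$$

The two prior mixtures for a block differ by $\int(\Theta_1-\Theta_{-1})\,d\nu$, whose norm is at most $e^{-2L}$ by (12). The full mixtures are within $N_1e^{-2L}=o(1)$. By (E6), $\mathcal R_n\gtrsim\delta\asymp n^{-2\kappa}(\log n)^{-\kappa}$. ∎
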